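\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{A Direct Analysis of Adam for Stochastic Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Jin and Guo recently bounded the mean-square error with which the
projected Adam algorithm tracks a drifting parameter from nonstationary and
dependent data. Their argument stacks the error and the momentum into an
augmented state and transfers a conditional excitation condition to the
preconditioned gradients. We give a short and complete proof that needs neither
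step. The momentum is removed by a one-sided scalar recursion, and excitation
is used in an inequality that does not involve the preconditioner. What remains
is the usual distance estimate for a projected gradient step. The proof covers
the whole admissible range of hyperparameters in the original theorem and
removes the requirement that the first-moment parameter be small. The companion
bound on the output prediction error follows from the same estimate by
summation.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Adam algorithm~\cite{kingma} moves along an exponential average of past
gradients, and rescales each coordinate by means of an exponential average of
their squares. Both averages complicate its analysis: the first gives the
update a memory, and the second makes its geometry random and time-varying.

For online convex optimization, Reddi et al.~\cite{reddi} showed that Adam can
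fail to converge, and they bounded the regret of modified algorithms with a
decaying first-moment parameter $\beta_1$. Alacaoglu et al.~\cite{alacaoglu}
showed that $\beta_1$ may be kept constant in such bounds. These results
concern cumulative loss. For the distance to a moving minimizer, Sahu et
al.~\cite{sahu} obtained bounds under the assumption that the preconditioned
mean gradient is strongly monotone at every step.

In a dynamic system, however, the data may be informative only over a window of
several steps. This is expressed by the conditional excitation (CE) condition
of Guo~\cite{guo1990,guo1994}. Under CE, Jin, Zheng and Guo~\cite{jin} analyzed
the momentum least mean squares algorithm through an augmented state. Zheng,
Jin and Guo~\cite{zheng} then treated Adam for nonlinear systems. Their main
result is a parameter tracking bound \cite[Theorem~1]{zheng}, which is
accompanied by a prediction bound that needs no excitation
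\cite[Theorem~2]{zheng}.

The argument in~\cite{zheng}, the only one we know for this tracking bound,
follows the vector $(Q_k^{1/2}\tilde\theta_k,\ \beta_1Q_k^{-1/2}m_k)$, where
$\tilde\theta_k$ is the error, $m_k$ the momentum and $Q_k$ the scaling matrix.
It requires a CE property of the gradients rescaled by $Q_k^{-1/2}$, a bound on
the increments of the augmented vector, and a block contraction for that vector
\cite[Lemmas~2--4]{zheng}. The perturbation estimates behind these three lemmas
are described there as lengthy and are left out. The present paper gives a
proof in which they are not needed. Its contributions are the following.
\begin{enumerate}
\item \emph{First,} we prove the tracking theorem using only the weighted error
$\E[\tilde\theta_k^{\T}Q_k\tilde\theta_k]$. The momentum affects this quantity
to first order only through $\E[m_k^{\T}\tilde\theta_k]$, and an upper bound on
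that scalar is enough. The sector condition gives such a bound by a two-line
induction. Excitation is applied to the unweighted error, so no root or inverse
of $Q_k$ has to be perturbed.
\item \emph{Second,} the proof works for every $\beta_1\in[0,1)$, whereas the
admissible range in~\cite{zheng} has $\beta_1=O(\sqrt\alpha)$ for stepsize
$\alpha$.
\item \emph{Third,} the prediction theorem is obtained from the same one-step
inequality, and no relation between the hyperparameters is required for it.
\end{enumerate}

The individual tools have earlier sources. The distance estimate for a
projected step is standard in online learning~\cite{zinkevich,duchi,reddi}. The
recursion for the inner product of momentum and error is that of
\cite[Lemma~1]{alacaoglu}, where it is summed over time; here the sector
condition turns it into a bound at each instant. Freezing the error over an
excitation window is a classical device in adaptive identification (see,
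e.g.,~\cite{anderson}), and a contraction over blocks is also the last step
in~\cite{zheng}.

Section~\ref{sec:problem} recalls the model and the algorithm.
Section~\ref{sec:results} states the two theorems and compares them with those
of~\cite{zheng}. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$\|x\|_Q^2\triangleq x^{\T}Qx$ for a positive definite $Q$, and
$\|\xi\|_{L_2}\triangleq(\E\|\xi\|^2)^{1/2}$. The symbol $\preceq$ is the
positive semidefinite order, $\odot$ is the elementwise product, and
$\mathbf 1$ is the all-ones vector. Square roots of vectors are elementwise.
The constants in $O(\cdot)$ may depend on
$c_0,R,M_\ell,M_g,M_\psi,L_\psi,L_g,\mu,\gamma,h,\kappa$, all introduced below.
They do not depend on time, on $\alpha,\beta_1,\beta_2$, or on the noise and
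drift levels $C_w,C_\Delta$.

\section{Problem formulation and algorithm}\label{sec:problem}
\subsection{Problem formulation}
The setting is that of~\cite{zheng}. Scalar outputs are generated by
\begin{equation}
y_{k+1}=G_k(\phi_k,\theta_k,\varepsilon_{k+1}),\qquad k\ge0,
\end{equation}
with a known map $G_k$, a random regressor $\phi_k\in\mathbb R^{d_1}$, a noise
$\varepsilon_{k+1}$ and an unknown parameter $\theta_k\in\mathbb R^{d_2}$. The
drift is $\Delta_{k+1}\triangleq\theta_{k+1}-\theta_k$. A candidate parameter
$\vartheta$ gives the prediction $f_k(\phi_k,\vartheta)$ of $y_{k+1}$, which is
scored by a nonnegative loss $\mathcal L$. For estimates $\hat\theta_k$, we
wish to bound the tracking error
$\tilde\theta_k\triangleq\theta_k-\hat\theta_k$ and the prediction error
\[
\mathcal L_k\triangleq
\mathcal L\bigl(f_k(\phi_k,\theta_k),f_k(\phi_k,\hat\theta_k)\bigr).
\]

\subsection{The Adam algorithm}
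Fix measurable selections of the Clarke subdifferentials,
\[
\ell_{k+1}(\vartheta)\in
\partial_{\hat y}\mathcal L\bigl(y_{k+1},f_k(\phi_k,\vartheta)\bigr),\qquad
g_k(\vartheta)\in\partial_\vartheta f_k(\phi_k,\vartheta),
\]
and abbreviate $\ell_{k+1}\triangleq\ell_{k+1}(\hat\theta_k)$ and
$g_k\triangleq g_k(\hat\theta_k)$. The estimates are confined to a compact
convex set $D\subset\mathbb R^{d_2}$, whose diameter we denote by $R$.

\begin{definition}
For a positive definite $Q$, let
$\Pi_Q(x)\triangleq\arg\min_{y\in D}\|x-y\|_Q$.
\end{definition}

The optimality condition $(x-\Pi_Q(x))^{\T}Q(y-\Pi_Q(x))\le0$, $y\in D$, gives
the familiar inequality
\begin{equation}\label{eq:proj}
\|y-\Pi_Q(x)\|_Q\le\|y-x\|_Q,\qquad y\in D.
\end{equation}
Algorithm~\ref{alg:adam} is the algorithm of~\cite{zheng}. Throughout,
$\delta_1\triangleq1-\beta_1$ and $\delta_2\triangleq1-\beta_2$.

\begin{algorithm}[ht]
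\caption{The Adam Algorithm}\label{alg:adam}
\begin{algorithmic}[1]
\Require $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $c_0>0$, $\hat\theta_0\in D$
\State $m_0\gets0$, $v_0\gets0$, $Q_0\gets c_0I$
\For{$k=0,1,2,\ldots$}
\State $z_{k+1}\gets\ell_{k+1}g_k$
\State $m_{k+1}\gets\beta_1m_k+\delta_1z_{k+1}$
\State $v_{k+1}\gets\beta_2v_k+\delta_2\,z_{k+1}\odot z_{k+1}$
\State $Q_{k+1}\gets\operatorname{diag}(\sqrt{v_{k+1}})+c_0I$
\State $\hat\theta_{k+1}\gets
\Pi_{Q_{k+1}}\bigl(\hat\theta_k-\alpha Q_{k+1}^{-1}m_{k+1}\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{The main results}\label{sec:results}
Let $\F_k\triangleq\sigma\{y_i,\phi_i,\theta_i,\ i\le k\}$. The initial
estimate is $\F_0$-measurable, so $\hat\theta_k$ and $g_k$ are
$\F_k$-measurable. Using a regular conditional law of $y_{k+1}$, define
\[
\psi_k(\vartheta)\triangleq\E[\ell_{k+1}(\vartheta)\mid\F_k],\qquad
w_{k+1}(\vartheta)\triangleq\ell_{k+1}(\vartheta)-\psi_k(\vartheta),
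\]
and write $\psi_k$ and $w_{k+1}$ for their values at $\hat\theta_k$. Then
\begin{equation}\label{eq:orth}
\E[\ell_{k+1}\mid\F_k]=\psi_k,\qquad
\E\ell_{k+1}^2=\E\psi_k^2+\E w_{k+1}^2 .
\end{equation}
As in the proofs of~\cite{zheng}, the bounds that
Assumptions~\ref{as:grad} and~\ref{as:pred} impose uniformly in $\vartheta$ are
understood to apply along the estimates. In particular,
$\E w_{k+1}^2\le C_w^2$.

\subsection{Parameter tracking}
The following are Assumptions~1--3 of~\cite{zheng}, without the bound on
$\phi_k$, which we do not use.

\begin{assumption}[Bounded parameters and drift]\label{as:bound}
For all $k\ge0$, $\theta_k\in D$ and $\E\|\Delta_{k+1}\|^2\le C_\Delta^2$.
\end{assumption}

\begin{assumption}[Gradient regularity and noise moments]\label{as:grad}
There are positive constants $M_\ell,M_g,C_w,\mu,L_\psi,L_g$ such that, almost
surely, for all $k\ge0$ and $\vartheta,\vartheta'\in D$:
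\begin{enumerate}
\item[(i)] $|\ell_{k+1}(\vartheta)|\le M_\ell$, $\|g_k(\vartheta)\|\le M_g$ and
$\E|w_{k+1}(\vartheta)|^2\le C_w^2$;
\item[(ii)] (\emph{sector condition})
$\psi_k(\vartheta)g_k(\vartheta)^{\T}(\vartheta-\theta_k)\ge
\mu\bigl(g_k(\vartheta)^{\T}(\vartheta-\theta_k)\bigr)^2$;
\item[(iii)] $|\psi_k(\vartheta)|\le L_\psi\|\vartheta-\theta_k\|$ and
$\|g_k(\vartheta)-g_k(\vartheta')\|\le L_g\|\vartheta-\vartheta'\|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conditional excitation]\label{as:ce}
There are $\gamma>0$ and an integer $h\ge1$ such that, for all $j\ge0$ and
$\vartheta\in D$,
\[
\gamma I\preceq\E\Bigl[\sum_{i=jh+1}^{(j+1)h}
g_i(\vartheta)g_i(\vartheta)^{\T}\Bigm|\F_{jh}\Bigr]\quad\text{a.s.}
\]
\end{assumption}

\begin{theorem}\label{thm:track}
Let Assumptions~\ref{as:bound}--\ref{as:ce} hold, and put
$\gamma_0\triangleq\mu\gamma/[4(M_\ell M_g+c_0)]$. Let $\beta_1\in[0,1)$ be
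arbitrary, and suppose that
\begin{equation}\label{eq:range}
\alpha\le\min\Bigl\{1,\frac1{2\gamma_0}\Bigr\},\qquad
\frac{M_\ell M_g\sqrt{\delta_2}}{\alpha\delta_1}
+\frac{\alpha L_\psi^2M_g^2}{c_0}\le\frac{\mu\gamma}{4h}.
\end{equation}
Then, with $\lambda\triangleq1-\alpha\delta_1\gamma_0$, for all $k\ge0$,
\begin{equation}\label{eq:track}
\E\|\tilde\theta_k\|^2=O(B_1)+O\bigl(\lambda^{k/h}\E\|\tilde\theta_0\|^2\bigr),
\qquad
B_1\triangleq\alpha^2+\alpha C_w^2
+\frac{\beta_1(\alpha+C_\Delta)}{\delta_1^2}+\frac{C_\Delta}{\alpha\delta_1}.
\end{equation}
In particular, if $\beta_1\le1/2$, then
\begin{equation}\label{eq:track-orig}
\E\|\tilde\theta_k\|^2=
O\left(\frac{[\alpha^2+\beta_1^2\delta_1^2+\delta_2]^{3/2}}{\alpha\delta_1}
+\frac{(\alpha^2+\beta_1^2)\delta_1C_w^2}{\alpha}
+\frac{C_\Delta}{\alpha\delta_1}\right)
+O\bigl(\lambda^{k/(2h)}\E\|\tilde\theta_0\|^2\bigr).
\end{equation}
\end{theorem}

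\begin{remark}\label{rem:range}
Theorem~\ref{thm:track} contains \cite[Theorem~1]{zheng}. The conclusion of
that theorem is \eqref{eq:track-orig}, with the same $\gamma_0$ and $\lambda$.
Its admissible hyperparameters, listed in \cite[Remark~5]{zheng}, satisfy among
other constraints
\[
\alpha\le\min\Bigl\{1,\frac{\gamma_0}{6\gamma_0^2+12h\,\mathcal U}\Bigr\},
\qquad\beta_1^2\le\frac{\alpha}{3\,\mathcal U},\qquad
\frac{M_\ell M_g\sqrt{\delta_2}}{\alpha\delta_1}\le\frac{c_0\gamma_0}{12h},
\]
for a constant $\mathcal U\ge2+2L_\psi^2M_g^2/c_0^2$. Hence
$\alpha\gamma_0\le1/6$, $\beta_1^2\le1/6$ and
$\alpha L_\psi^2M_g^2/c_0\le c_0\gamma_0/(24h)$. Since
$c_0\gamma_0\le\mu\gamma/4$, both \eqref{eq:range} and $\beta_1\le1/2$ hold on
that entire range.
\end{remark}

\begin{remark}
For a fixed $\beta_1$, such as $0.9$, the steady-state term $B_1$ is of order
at most $\alpha(1+C_w^2)+C_\Delta/\alpha$. When $C_\Delta=0$ it therefore
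vanishes with the stepsize. The first term of \eqref{eq:track-orig}, by
contrast, is at least $\beta_1^3\delta_1^2/\alpha$.
\end{remark}

\subsection{Prediction performance}
For prediction, Assumptions~\ref{as:grad} and~\ref{as:ce} are replaced by
Assumption~4 of~\cite{zheng}, which permits unbounded noise.

\begin{assumption}\label{as:pred}
There are $p\in[1,2]$ and positive constants $M_\psi,M_g,C_w,\kappa$ such that,
almost surely, for all $k\ge0$ and $\vartheta\in D$, we have
$|\psi_k(\vartheta)|\le M_\psi$, $\|g_k(\vartheta)\|\le M_g$,
$\E|w_{k+1}(\vartheta)|^2\le C_w^2$ and
\[
\psi_k(\vartheta)g_k(\vartheta)^{\T}(\vartheta-\theta_k)\ge
\kappa\,\mathcal L\bigl(f_k(\phi_k,\theta_k),f_k(\phi_k,\vartheta)\bigr)^{2/p}.
\]
\end{assumption}

\begin{theorem}\label{thm:pred}
Let Assumptions~\ref{as:bound} and~\ref{as:pred} hold. For all
$\alpha\in(0,1]$, $\beta_1,\beta_2\in[0,1)$ and $n\ge1$,
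\begin{equation}\label{eq:pred}
\frac1n\sum_{k=1}^n\E\mathcal L_k
=O\bigl(B_2^{p/2}\bigr)+O\bigl((\alpha\delta_1n)^{-p/2}\bigr),
\end{equation}
where
\[
B_2\triangleq
\frac{\alpha^2+\beta_1^2\delta_1^2+\sqrt{\delta_2}}{\alpha\delta_1}
+\frac{(\alpha^2+\sqrt{\delta_2})C_w}{\alpha\delta_1}
+\frac{(\alpha^2+\beta_1^2)\delta_1C_w^2}{\alpha}
+\frac{(1+C_w)C_\Delta}{\alpha\delta_1}.
\]
\end{theorem}

\begin{remark}
This is the bound of \cite[Theorem~2]{zheng}. The hypothesis
$\alpha^2+\beta_1^2<\sqrt{\beta_2}$ made there has been weakened to
$\alpha\le1$.
\end{remark}

\section{Proofs of the main theorems}\label{sec:proofs}
Put $a\triangleq\alpha\delta_1$ and
\[
X_k\triangleq\E\|\tilde\theta_k\|^2,\qquad
W_k\triangleq\E\|\tilde\theta_k\|_{Q_k}^2,\qquad
r_k\triangleq-\E[z_{k+1}^{\T}\tilde\theta_k]
=-\E[\psi_kg_k^{\T}\tilde\theta_k],
\]
where the last equality is due to \eqref{eq:orth}. Under the hypotheses of
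either theorem,
\begin{equation}\label{eq:common}
r_k\ge0\quad\text{and}\quad\|z_{k+1}\|_{L_2}\le M\qquad\text{for all }k\ge0,
\end{equation}
with $M\triangleq M_\ell M_g$ for Theorem~\ref{thm:track} and
$M\triangleq M_g(M_\psi^2+C_w^2)^{1/2}$ for Theorem~\ref{thm:pred}. Let
$b\triangleq\alpha M/c_0+C_\Delta$.

The first lemma says that the error moves by at most $b$ per step, and that the
momentum therefore cannot point far in the wrong direction.

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{as:bound} and \eqref{eq:common}, for all $i,k\ge0$,
\begin{gather}
\|m_k\|_{L_2}\le M,\qquad\|Q_k\|_{L_2}\le M+c_0,\label{eq:size}\\
\|\hat\theta_k-\hat\theta_i\|_{L_2}\le|k-i|\,b,\qquad
\|\tilde\theta_k-\tilde\theta_i\|_{L_2}\le|k-i|\,b,\label{eq:slow}\\
\E[m_{k+1}^{\T}\tilde\theta_k]\le-\delta_1r_k+\beta_1Mb/\delta_1.\label{eq:mom}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Induction on the two moment recursions gives $\|m_k\|_{L_2}\le M$ and
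$\E[\mathbf 1^{\T}v_k]\le M^2$. As $\|Q_k\|\le(\mathbf 1^{\T}v_k)^{1/2}+c_0$,
this proves \eqref{eq:size}. By \eqref{eq:proj} with $y=\hat\theta_k$ and by
$c_0I\preceq Q_{k+1}$, we have
$\|\hat\theta_{k+1}-\hat\theta_k\|\le\alpha\|m_{k+1}\|/c_0$. The triangle
inequality now gives \eqref{eq:slow}.

Let $\rho_k\triangleq\E[m_k^{\T}\tilde\theta_k]$, so that
$\E[m_{k+1}^{\T}\tilde\theta_k]=\beta_1\rho_k-\delta_1r_k$. Since $r_k\ge0$,
the Cauchy--Schwarz inequality yields
\[
\rho_{k+1}=\beta_1\rho_k-\delta_1r_k
+\E[m_{k+1}^{\T}(\tilde\theta_{k+1}-\tilde\theta_k)]\le\beta_1\rho_k+Mb.
\]
As $\rho_0=0$, we get $\rho_k\le Mb/\delta_1$ for all $k$, and \eqref{eq:mom}
follows.
\end{IEEEproof}

With \eqref{eq:mom}, one step of Adam can be treated as a projected gradient
step.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:bound} and \eqref{eq:common}, for all $k\ge0$,
\begin{equation}\label{eq:step}
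W_{k+1}\le W_k-2ar_k
+\sqrt{\delta_2}\,\E\bigl[\|z_{k+1}\|\,\|\tilde\theta_k\|^2\bigr]
+\frac{a\alpha}{c_0}\E\|z_{k+1}\|^2
+\frac{3a\beta_1Mb}{\delta_1^2}+2R(M+c_0)C_\Delta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $u\triangleq\theta_k-\hat\theta_{k+1}$. The changes of the parameter, the
estimate and the weight satisfy, in turn,
\begin{align*}
\|\tilde\theta_{k+1}\|_{Q_{k+1}}^2-\|u\|_{Q_{k+1}}^2
&\le2R\,\|Q_{k+1}\|\,\|\Delta_{k+1}\|,\\
\|u\|_{Q_{k+1}}^2-\|\tilde\theta_k\|_{Q_{k+1}}^2
&\le2\alpha\,m_{k+1}^{\T}\tilde\theta_k+\alpha^2\|m_{k+1}\|^2/c_0,\\
\|\tilde\theta_k\|_{Q_{k+1}}^2-\|\tilde\theta_k\|_{Q_k}^2
&\le\sqrt{\delta_2}\,\|z_{k+1}\|\,\|\tilde\theta_k\|^2.
\end{align*}
Indeed, the first difference equals
$\Delta_{k+1}^{\T}Q_{k+1}(\tilde\theta_{k+1}+u)$. The second line is
\eqref{eq:proj} with $y=\theta_k$, squared and expanded. The third holds
because $\sqrt{v_{k+1}}\le\sqrt{v_k}+\sqrt{\delta_2}\,|z_{k+1}|$ in each
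coordinate. Add the three lines and take expectations. Then \eqref{eq:step}
follows from \eqref{eq:size}, \eqref{eq:mom}, the convexity bound
$\E\|m_{k+1}\|^2\le\beta_1M^2+\delta_1\E\|z_{k+1}\|^2$, and
$\alpha M/c_0\le b$.
\end{IEEEproof}

Excitation enters only through the next lemma, in which $Q_k$ does not appear.
Let
\[
\mathcal I_j\triangleq\{jh+1,\dots,(j+1)h\},\qquad
S_j\triangleq\sum_{i\in\mathcal I_j}\E(g_i^{\T}\tilde\theta_i)^2 ,
\]
and note that \eqref{eq:slow} implies
\begin{equation}\label{eq:near}
X_k\le2X_i+2h^2b^2\qquad\text{whenever }|k-i|\le h.
\end{equation}

\begin{lemma}\label{lem:ce}
Under Assumptions~\ref{as:bound}--\ref{as:ce}, for all $j\ge0$ and
$k\in\mathcal I_j$,
\begin{equation}\label{eq:ce}
\frac{\gamma}{4}X_k\le S_j+O(b^2).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $t=jh$. Since $\tilde\theta_t$ is $\F_t$-measurable,
Assumption~\ref{as:ce} gives, for each fixed $\vartheta\in D$,
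\[
\gamma\|\tilde\theta_t\|^2\le
\E\Bigl[\sum_{i\in\mathcal I_j}
\bigl(g_i(\vartheta)^{\T}\tilde\theta_t\bigr)^2\Bigm|\F_t\Bigr]\quad\text{a.s.}
\]
The same then holds for an $\F_t$-measurable $\vartheta$ with finitely many
values in $D$. It holds for $\vartheta=\hat\theta_t$ by uniform approximation,
because $D$ is compact and $g_i(\cdot)$ is bounded and Lipschitz. For
$i\in\mathcal I_j$, the difference
\[
g_i(\hat\theta_t)^{\T}\tilde\theta_t-g_i^{\T}\tilde\theta_i
=\bigl(g_i(\hat\theta_t)-g_i(\hat\theta_i)\bigr)^{\T}\tilde\theta_t
+g_i^{\T}(\tilde\theta_t-\tilde\theta_i)
\]
has $L_2$-norm at most $(L_gR+M_g)hb$, by \eqref{eq:slow}. Taking expectations,
we obtain $\gamma X_t\le2S_j+2h^3(L_gR+M_g)^2b^2$. Now apply \eqref{eq:near}
with $i=t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:track}]
Since $\|\Delta_{k+1}\|\le R$, we may assume $C_\Delta\le R$, and then
$b^2=O(B_1)$. By Assumption~\ref{as:grad}, $\|z_{k+1}\|\le M$ almost surely, so
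every coordinate of $v_k$ is at most $M^2$ and
\begin{equation}\label{eq:equiv}
c_0X_k\le W_k\le(M+c_0)X_k.
\end{equation}
The same assumption and \eqref{eq:orth} give
$r_k\ge\mu\E(g_k^{\T}\tilde\theta_k)^2$ and
$\E\|z_{k+1}\|^2\le M_g^2(L_\psi^2X_k+C_w^2)$. Insert these bounds in
\eqref{eq:step}. The coefficient of $X_k$ is
$M\sqrt{\delta_2}+a\alpha L_\psi^2M_g^2/c_0$, so by \eqref{eq:range},
\[
W_{k+1}\le W_k-2a\mu\,\E(g_k^{\T}\tilde\theta_k)^2
+\frac{a\mu\gamma}{4h}X_k+O(aB_1).
\]
Sum over $k\in\mathcal I_j$ and bound each $X_k$ by \eqref{eq:ce}. Then use
\eqref{eq:ce} once more, with $k=jh+1$, together with \eqref{eq:equiv}:
\begin{equation}\label{eq:contract}
W_{(j+1)h+1}\le W_{jh+1}-a\mu S_j+O(aB_1)
\le(1-a\gamma_0)W_{jh+1}+O(aB_1).
\end{equation}
Here $\lambda=1-a\gamma_0\in[1/2,1)$, and iteration gives
$W_{jh+1}\le\lambda^jW_1+O(B_1)$. For $k\in\mathcal I_j$, we use
\eqref{eq:near} to pass from $k$ to $jh+1$ and from $1$ to $0$. With
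\eqref{eq:equiv}, this gives
\[
X_k\le\frac{4(M+c_0)}{c_0}\,\lambda^jX_0+O(B_1).
\]
Since $\lambda^j\le2\lambda^{k/h}$, this proves \eqref{eq:track} for $k\ge1$.
The case $k=0$ is trivial.

Finally, let $\beta_1\le1/2$ and
$s\triangleq(\alpha^2+\beta_1^2\delta_1^2+\delta_2)^{1/2}$. Then
$\delta_1\ge1/2$, $a\le\alpha\le s$ and $\beta_1\le2s$. Hence
$\alpha^2+\alpha\beta_1\le3s^3/a$,
$\alpha\le2(\alpha^2+\beta_1^2)\delta_1/\alpha$ and
$\beta_1C_\Delta\le C_\Delta/a$, so \eqref{eq:track} implies
\eqref{eq:track-orig}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pred}]
Assumption~\ref{as:pred} gives
$\kappa\,\E\mathcal L_k^{2/p}\le r_k\le M_\psi M_gR$. By Jensen's inequality,
\[
\frac1n\sum_{k=1}^n\E\mathcal L_k\le
\Bigl(\frac1{\kappa n}\sum_{k=1}^nr_k\Bigr)^{p/2}.
\]
As $x\mapsto x^{p/2}$ is subadditive, it suffices to show that
$\frac1n\sum_{k=1}^nr_k=O(B_2+1/(an))$. If $\beta_1>1/2$, this is immediate
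from $B_2\ge(\alpha^2+\beta_1^2\delta_1^2)/a\ge2\beta_1>1$. If
$\beta_1\le1/2$, use $\|\tilde\theta_k\|\le R$, $M=O(1+C_w)$ and $\alpha\le1$
in \eqref{eq:step} to get
\[
2ar_k\le W_k-W_{k+1}
+O\bigl(\alpha^2(1+C_w^2)+(1+C_w)(\sqrt{\delta_2}+C_\Delta)\bigr).
\]
The last term is $O(aB_2)$. Sum over $0\le k\le n$, use $r_0\ge0$,
$W_{n+1}\ge0$ and $W_0\le c_0R^2$, and divide by $2an$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The tracking and prediction theorems of~\cite{zheng} both follow from the
scalar inequality \eqref{eq:step}. Summing it over an excitation window gives
the first, and summing it over the whole horizon gives the second. Because the
momentum has to be bounded on one side only, no augmented state is needed and
$\beta_1$ need not be small. The tracking result retains the restriction
$1-\beta_2=O(\alpha^2(1-\beta_1)^2)$ of~\cite{zheng}. It is used only to absorb
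the change of the weight $Q_k$, and we have not determined how far it can be
relaxed.

\end{document}
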